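# Generic Calmness and Local Quadratic Convergence of SQP, with Application to State-Constrained Elliptic Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Proofs of quadratic convergence for sequential quadratic programming (SQP) rely on calmness of the Karush–Kuhn–Tucker multifunction, which is hard to obtain under pointwise state constraints. We show that a sufficient substitute holds for almost all data, that is, outside a Haar null set of tilts and right-hand sides. We consider convex-composite problems in separable Hilbert spaces that satisfy a Gårding inequality and whose linearized constraints become regular after a scalar relaxation. If the nonlinearity is compact and maps smoothly into a subspace with Hilbert–Schmidt embedding, then for almost all data SQP converges locally quadratically at every local minimizer, with multipliers measured in the dual norm of that subspace. No second-order condition, multiplier uniqueness or active-set structure is assumed. Among compact embeddings, the Hilbert–Schmidt condition is also necessary for the underlying one-step estimate to hold generically for all such problems. The proof uses a dimension-free maximal inequality for second differences of convex functions. The result covers Tikhonov-regularized semilinear elliptic control with both control constraints and pure state constraints, for distributed controls in dimension at most three and Neumann controls in dimension two.

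**Key words** calmness · partial supercalmness · sequential quadratic programming · state constraints · genericity · Gaussian measures.

**AMS Subject Classification** Primary: 49J53 · Secondary: 49M15, 90C48, 90C55.

## 1. Introduction

Following Levy [15], we call a multifunction $\Sigma\colon\mathcal P\rightrightarrows\mathcal X$ between normed spaces *calm at $\bar p$ for $\bar x$* if there is a constant $L$ such that

$$\|x-\bar x\|\le L\|p-\bar p\|\quad\text{whenever } x\in\Sigma(p)\text{ and }(p,x)\text{ is near }(\bar p,\bar x).\tag{1}$$

The property is also known as isolated calmness, or as strong metric subregularity of the inverse [10]. The multifunction is *supercalm* if $L$ can be made arbitrarily small by shrinking the neighborhood. It is *partially supercalm* if this can be done for one group of inputs while the others obey an ordinary calmness bound.

These properties govern the speed of sequential quadratic programming (SQP). Levy [15] derived superlinear convergence of a primal SQP method from partial supercalmness. He verified that property for finite-dimensional nonlinear programs with a unique multiplier and a second-order condition. Bonnans [3] had obtained quadratic primal–dual convergence from calmness of the Karush–Kuhn–Tucker (KKT) multifunction. This approach extends to nonpolyhedral constraints [17] and to Banach spaces [10], provided that calmness can be verified.

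That verification is the obstacle for problems such as

$$\begin{aligned}&\min\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\omega)}^2\\ &\text{subject to }-\Delta y+d(y)=\chi_\omega u+f,\quad y|_{\partial\Omega}=0,\quad u\in U_{ad},\quad y\le\psi+\beta\text{ on }\overline\Omega.\end{aligned}\tag{2}$$

The multiplier of the state constraint is a measure [6], and even its uniqueness requires extra hypotheses [8]. General perturbation theory gives only Hölder stability of order $1/2$ [4, Chapter 4]. A linearization error of size $\|x-\bar x\|^2$ may then move the solution by a multiple of $\|x-\bar x\|$, which yields no rate.

Quadratic convergence of SQP is known under second-order and regularity assumptions for control constraints [7, 22], for mixed control–state constraints [13], and for first-order state constraints on ordinary differential equations [1]. A stabilized method in Banach spaces is analyzed in [23] under the strict Robinson condition and second-order sufficiency. We know of no quadratic convergence theorem that covers (2) with general active sets.

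We prove one for almost all data. Let $\Omega$ be a smooth bounded domain of dimension at most three, $d$ smooth and nondecreasing, $\alpha>0$, $\psi$ continuous and $U_{ad}$ closed and convex. *For almost every $(y_d,f,\beta)\in L^2\times L^2\times\mathbb R$, the ordinary SQP method converges locally quadratically at every local minimizer of (2)*, with the adjoint state measured in the dual of $H^2$.

Here "almost every" means outside a *Haar null* set [9]. This is a subset of a universally measurable set all of whose translates are null for one Borel probability measure. In finite dimensions these are the Lebesgue null sets. Our measure is Gaussian, so the conclusion holds almost surely after a suitable, arbitrarily small, random perturbation of any given data. Some exceptional set is unavoidable in a theorem of this kind, as $x^4-vx$ shows at $v=0$.

In finite dimensions, generic regularity follows from Sard's theorem [20] or from semialgebraic geometry [11]. For (2), the linearization errors range over infinitely many directions, and calmness must hold uniformly over all of them. Section 2 shows that it suffices to have calmness along a subspace containing these errors. Section 3 proves that such calmness is generic when the subspace has a Hilbert–Schmidt embedding, and that this threshold is exact. We return to (2) in Section 3.1.

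## 2. Convergence of the SQP Method via Calmness along a Subspace

Let $\mathcal X$, $\mathcal Z$ and $\mathcal H$ be separable real Hilbert spaces, with $\mathcal H$ densely and continuously embedded in $\mathcal Z$. Unmarked norms, inner products and adjoints refer to $\mathcal X$ and $\mathcal Z$, and $\mathbb B$ denotes a closed unit ball. Multipliers $\lambda\in\mathcal Z$ will be measured in the weaker norm

$$\|\lambda\|_*:=\sup\{\langle\lambda,h\rangle : \|h\|_{\mathcal H}\le1\}.$$

For data $(v,b)\in\mathcal X\times\mathcal Z$ we consider

$$\min\ \varphi(x):=F(x,g(x)+b)-\langle v,x\rangle\quad\text{over }x\in\mathcal X,\tag{3}$$

where $F\colon\mathcal X\times\mathcal Z\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. Minimizers are understood to have finite value. We use three assumptions, none of which refers to a solution.

**(A1)** The mapping $g\colon\mathcal X\to\mathcal H$ is $C^2$ with locally Lipschitz second derivative. There is a compact linear operator $E$ from $\mathcal X$ into a Banach space such that
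$$\|g'(x)w\|\le c\|Ew\|,\qquad\|g''(x)[w,w]\|\le c\|Ew\|^2,$$
with $c$ uniform for $x$ in bounded sets.

**(A2)** There is $\nu>0$ such that, for all $(q,\lambda)\in\partial F(x,z)$ and all $(\hat x,\hat z)$,
$$\nu\|\hat x-x\|^2\le F(\hat x,\hat z)-F(x,z)-\langle q,\hat x-x\rangle-\langle\lambda,\hat z-z\rangle+\|E(\hat x-x)\|^2+\|\hat z-z\|^2.$$

**(A3)** There is $z^\circ\in\mathcal H$ such that $F(x,z-tz^\circ)\le F(x,z)$ for all $x$, $z$ and $t\ge0$, and such that for every $x$,
$$\{z-g'(x)x' : (x',z)\in\operatorname{dom}F\}+\mathbb Rz^\circ=\mathcal Z.$$

The Gårding inequality (A2) is automatic in finite dimensions, where we can take $E=I$. For a nonlinear program, (A3) holds if the equality constraints have independent gradients, whatever the inequalities are. For (2) it follows from solvability of the linearized state equation.

By (A1), $g$ maps weakly convergent sequences to norm convergent sequences in $\mathcal Z$. Hence $\varphi$ is weakly sequentially lower semicontinuous.

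Write $\ell_x(x'):=g(x)+g'(x)(x'-x)+b$, and let $W(x,\lambda)$ be the self-adjoint operator representing $\langle\lambda,g''(x)[\cdot,\cdot]\rangle$. It is compact by (A1).

**The SQP Method:** Given $(x,\lambda)=(x_k,\lambda_k)$, take for $(x_{k+1},\lambda_{k+1})$ a stationary point and multiplier of

$$\min\ \varphi_{x,\lambda}(x'):=F(x',\ell_x(x'))-\langle v,x'\rangle+\tfrac12\langle W(x,\lambda)(x'-x),x'-x\rangle.\tag{4}$$

In other words, $(x_{k+1},\lambda_{k+1})\in S(x_k,\lambda_k,0)$, where

$$S(x,\lambda,q):=\big\{(x',\lambda') : \big(v+q-W(x,\lambda)(x'-x)-g'(x)^*\lambda',\ \lambda'\big)\in\partial F(x',\ell_x(x'))\big\}.$$

The KKT multifunction of (3) is

$$\Sigma(v,b):=\{(x,\lambda) : (v-g'(x)^*\lambda,\lambda)\in\partial F(x,g(x)+b)\}.$$

We call $\Sigma$ *$\mathcal H$-calm at $(v,b)$ for* $(\bar x,\bar\lambda)\in\Sigma(v,b)$ if for every $m$ there are $L,\delta>0$ such that

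$$\|x-\bar x\|+\|\lambda-\bar\lambda\|_*\le L\big(\|q\|+\|h\|_{\mathcal H}\big)\tag{5}$$

whenever $(x,\lambda)\in\Sigma(v+q,b+h)$, $\|\lambda\|\le m$, and $\|x-\bar x\|,\|q\|,\|h\|_{\mathcal H}\le\delta$. Taking $q=0$ and $h=0$ shows that $\bar\lambda$ is then the only multiplier of $\bar x$.

We use the following standard multiplier rule [4, Sections 3.1 and 3.4]. Let $x^*$ locally minimize $f_0(x)+F(x,g_0(x))$, where $f_0$ and $g_0$ are $C^1$ and $F$ is proper, lower semicontinuous and convex. If
$$0\in\operatorname{int}\{z-g_0(x^*)-g_0'(x^*)(x-x^*) : (x,z)\in\operatorname{dom}F\},$$
then $(-\nabla f_0(x^*)-g_0'(x^*)^*\lambda,\lambda)\in\partial F(x^*,g_0(x^*))$ for some $\lambda$. For (3), this is Robinson's constraint qualification

$$0\in\operatorname{int}D(\bar x),\qquad D(x):=\{z-\ell_x(x') : (x',z)\in\operatorname{dom}F\}.\tag{6}$$

Given a feasible point $\bar x$, put $\bar F:=F(\bar x,g(\bar x)+b)$. Then $D(x)$ is the increasing union over $\theta>0$ of the convex sets
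$$D_\theta(x):=\{z-\ell_x(x') : \|x'-\bar x\|\le\theta,\ F(x',z)\le\bar F+\theta\}.$$
These sets are closed, since balls are weakly compact and $F$ is weakly lower semicontinuous.

**PROPOSITION 2.1** (quadratic convergence of the SQP method). *Assume (A1) and (A2). Let $\bar x$ be a local minimizer of (3) satisfying (6), and let $\Sigma$ be $\mathcal H$-calm at $(v,b)$ for $(\bar x,\bar\lambda)$. Put $\rho(x,\lambda):=\|x-\bar x\|+\|\lambda-\bar\lambda\|_*$. There are $r,\varepsilon,C>0$ such that the following hold whenever $\rho(x,\lambda)\le\varepsilon$:*

(i) *Problem (4) has a local minimizer $x'$ with $\|x'-\bar x\|<r$, and $(x',\lambda')\in S(x,\lambda,0)$ for some $\lambda'$.*

(ii) *If $\|q\|\le\varepsilon$, $(x',\lambda')\in S(x,\lambda,q)$ and $\|x'-\bar x\|\le r$, then*
$$\rho(x',\lambda')\le C\rho(x,\lambda)\,\|x-\bar x\|+C\|q\|.\tag{7}$$

*Proof.* Translate so that $\bar x=0$, and write $\bar W:=W(0,\bar\lambda)$.

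*Step 1: for each $\theta>0$ there is $\delta>0$ with $\delta\mathbb B\subseteq D_\theta(x)$ for all $x$ near $0$.* By (6) and Baire's theorem, some $D_n(0)$ has an interior point. A small negative multiple of that point lies in $D(0)$, so $0\in\operatorname{int}D_n(0)$ for large $n$. Convexity gives $(\theta/n)D_n(0)\subseteq D_\theta(0)$ for $n\ge\theta$. Hence $2\delta\mathbb B\subseteq D_\theta(0)$ for some $\delta>0$.

For $x$ near $0$ we have $D_\theta(0)\subseteq D_\theta(x)+\delta\mathbb B$. The support function of the closed convex set $D_\theta(x)$ is therefore at least $\delta\|\cdot\|$, which proves the claim. In particular, the multiplier rule applies to (3) near $0$, and to (4) when $x$ is near $0$.

*Step 2: multipliers are bounded.* Suppose that
$$(v+q-g'(x)^*\lambda',\lambda')\in\partial F(x',\ell_x(x')),$$
with $\|q\|\le1$ and $x,x'$ near $0$. Lower semicontinuity gives $F(x',\ell_x(x'))\ge\bar F-1$. For any pair $(x'',z)$ occurring in the definition of $D_1(x)$, the subgradient inequality yields
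$$\langle\lambda',z-\ell_x(x'')\rangle\le2+\|v+q\|\,\|x''-x'\|.$$
By Step 1, $\|\lambda'\|\le m$ for a fixed $m$. We use (5) with this $m$.

*Step 3: proof of (ii).* Put $w:=x'-x$. Then $(x',\lambda')\in\Sigma(v+\tilde q,b+h)$, where
$$h:=g(x)+g'(x)w-g(x'),\qquad\tilde q:=q+(g'(x')-g'(x))^*\lambda'-W(x,\lambda)w.$$
For small $r$ and $\varepsilon$, Step 2 gives $\|\lambda'\|\le m$. Taylor's formula in $\mathcal H$ then gives
$$\|h\|_{\mathcal H}\le c\|w\|^2,\qquad\|\tilde q\|\le\|q\|+c\|w\|\big(\|w\|+\|\lambda'-\lambda\|_*\big).$$
Write $\rho=\rho(x,\lambda)$ and $\rho'=\rho(x',\lambda')$. By (5), there is a fixed $c_1$ with
$$\rho'\le c_1\|q\|+c_1\|w\|(\rho'+\rho).$$
Require $c_1(r+\varepsilon)\le1/4$. Since $\|w\|\le r+\varepsilon$ and $\|w\|\le\rho'+\|x\|$, we obtain $\rho'\le c_1\|q\|+\rho'/2+c_1\rho\|x\|$. This is (7).

*Step 4: $0$ is a strict local minimizer of $\varphi_{0,\bar\lambda}$.* Put $\kappa:=1+\|\bar W\|$, and fix a closed ball about $0$ on which $0$ minimizes $\varphi$. For small $\xi$, let $\hat x$ minimize $\varphi+\frac\kappa2\|\cdot-\xi\|^2$ over that ball. Comparison with $0$ gives $\|\hat x-\xi\|\le\|\xi\|$, so $\hat x$ is an interior point.

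By Steps 1 and 2, $(\hat x,\hat\lambda)\in\Sigma(v+\kappa(\xi-\hat x),b)$ for some $\hat\lambda$ with $\|\hat\lambda\|\le m$. Thus (5) gives
$$\|\xi\|\le(1+L\kappa)\|\xi-\hat x\|,\qquad\|\hat\lambda-\bar\lambda\|_*\le L\kappa\|\xi\|.\tag{8}$$
The subgradient inequality reads
$$F(\xi,\ell_0(\xi))-\langle v,\xi\rangle\ge\varphi(\hat x)+\kappa\|\xi-\hat x\|^2+\langle\hat\lambda,\ell_0(\xi)-\ell_{\hat x}(\xi)\rangle.$$
By (8) and Taylor's formula in $\mathcal H$, the last term equals
$$\tfrac12\langle\bar W(\xi-\hat x),\xi-\hat x\rangle-\tfrac12\langle\bar W\xi,\xi\rangle+O(\|\xi\|^3).$$
Since $\varphi(\hat x)\ge\varphi(0)=\bar F$, it follows that
$$\varphi_{0,\bar\lambda}(\xi)\ge\bar F+(1+L\kappa)^{-2}\|\xi\|^2-O(\|\xi\|^3).$$
Shrink $r$ so that $0$ is the only minimizer of $\varphi_{0,\bar\lambda}$ on $r\mathbb B$.

*Step 5: proof of (i).* Let $\rho(x_k,\lambda_k)\to0$, and let $x_k'$ minimize $\varphi_{x_k,\lambda_k}$ over $r\mathbb B$. Such minimizers exist by weak lower semicontinuity. We have $W(x_k,\lambda_k)\to\bar W$ in norm. For each $\theta>0$, Step 1 gives $0\in D_\theta(x_k)$ eventually, so
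$$\limsup_k\varphi_{x_k,\lambda_k}(x_k')\le\bar F.$$
Every weak cluster point $x^*$ of $(x_k')$ therefore satisfies $\varphi_{0,\bar\lambda}(x^*)\le\bar F$. By Step 4, $x_k'\rightharpoonup0$.

Consequently $Ex_k'\to0$, $\ell_{x_k}(x_k')\to g(0)+b$ and $\limsup F(x_k',\ell_{x_k}(x_k'))\le\bar F$. Applying (A2) at $(0,g(0)+b)$ gives $x_k'\to0$ in norm. So for small $\varepsilon$ the minimizers over $r\mathbb B$ are interior, and they have multipliers by Step 1. □

*Remarks.* When (i) and (ii) hold for a multiplier $\bar\lambda$ of $\bar x$, we say that SQP *converges locally quadratically at $\bar x$*. Indeed, after shrinking $\varepsilon$ so that $C\varepsilon\le1/2$, the method is well defined from every start with $\rho\le\varepsilon$. All sequences of iterates chosen within distance $r$ of $\bar x$ then converge, and
$$\rho(x_{k+1},\lambda_{k+1})\le C\rho(x_k,\lambda_k)^2.$$
This is the customary localization, needed because (4) may be nonconvex.

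Estimate (7) also makes $S$ partially supercalm with respect to $(x,\lambda)$. As in the primal method of [15], the primal iterates converge Q-superlinearly from nearby starting points for any multiplier estimates that stay near $\bar\lambda$ and tend to it in $\|\cdot\|_*$.

The scheme of the proof is that of [3]. What matters here is that (5) is required only for perturbations in $\mathcal H$, and only in the weaker multiplier norm.

## 3. Generic Calmness and Its Hilbert–Schmidt Characterization

Suppose that the embedding $\mathcal H\subseteq\mathcal Z$ is *Hilbert–Schmidt*, meaning that $\sum_j\|h_j\|^2<\infty$ for an orthonormal basis $(h_j)$ of $\mathcal H$. With independent standard normal variables $\eta_j$, the series

$$G:=\sum_j\eta_jh_j\tag{9}$$

defines a Gaussian vector in $\mathcal Z$. Its law $\gamma$ does not depend on the basis, so any unit vector of $\mathcal H$ may be taken as $h_1$.

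We need Hopf's maximal ergodic inequality [14, Chapter 1]. If $T$ is a positive linear contraction of $L^1(\gamma)$ with $T1=1$, then for $0\le f\in L^1(\gamma)$ and $a>0$,

$$\gamma\Big\{\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}T^jf>a\Big\}\le\frac{\|f\|_{L^1(\gamma)}}a.\tag{10}$$

**THEOREM 3.1** (maximal inequality for second differences). *Let the embedding $\mathcal H\subseteq\mathcal Z$ be Hilbert–Schmidt, and let $V\colon\mathcal Z\to\mathbb R$ be convex and $L$-Lipschitz. Put*
$$K_V(b):=\sup_{0\ne h\in\mathcal H}\frac{V(b+h)+V(b-h)-2V(b)}{\|h\|_{\mathcal H}^2}.$$
*Then $\gamma\{K_V>k\}\le6\pi L\,\mathbb E\|G\|/k$ for every $k>0$.*

*Proof.* Put $A:=L\,\mathbb E\|G\|$. The Ornstein–Uhlenbeck semigroup
$$T_tV(b):=\mathbb E\,V\big(e^{-t}b+\sqrt{1-e^{-2t}}\,G\big)$$
preserves $\gamma$. By Jensen's inequality,
$$T_tV(b)-V(b)\ge V(e^{-t}b)-V(b)\ge-tL\|b\|.$$
Since $T_tV-V$ has integral zero, it follows that $\|T_tV-V\|_{L^1(\gamma)}\le2tA$.

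For $\delta>0$ we have
$$T_{n\delta}V-V\le\sum_{j=0}^{n-1}T_\delta^j\,|T_\delta V-V|.$$
Apply (10) with $\delta=2^{-i}$. The grids $2^{-i}\mathbb N$ increase with $i$, and $T_tV(b)$ is continuous in $t$. Letting $i\to\infty$, we obtain
$$\gamma\{\Theta>a\}\le\frac{2A}a,\qquad\Theta(b):=\sup_{t>0}\frac{T_tV(b)-V(b)}t.\tag{11}$$

Now let $0<\|h\|_{\mathcal H}^2\le1/\pi$. Define $\sigma>0$ and $t$ by
$$\sigma^2=\tfrac\pi2\|h\|_{\mathcal H}^2=1-e^{-2t}.$$
Then $\sigma^2\le1/2$, so $t\le\sigma^2$. Take $h_1=h/\|h\|_{\mathcal H}$ in (9). As $\mathbb E|\eta_1|=\sqrt{2/\pi}$, the conditional expectation of $\sigma G$ given the sign of $\eta_1$ is $\pm h$. Jensen's inequality gives
$$\tfrac12\big(V(b+h)+V(b-h)\big)\le\mathbb E\,V(b+\sigma G)\le T_tV(b)+tL\|b\|.$$
The quotient defining $K_V(b)$ is thus at most $\pi(\Theta(b)+L\|b\|)$ for these $h$.

Jensen's inequality also gives $\|h\|\le\sqrt{\pi/2}\;\mathbb E\|G\|\,\|h\|_{\mathcal H}$ for all $h\in\mathcal H$. When $\|h\|_{\mathcal H}^2>1/\pi$, the quotient is therefore at most $2L\|h\|/\|h\|_{\mathcal H}^2\le\sqrt2\,\pi A$.

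The assertion is trivial for $k\le6\pi A$. For larger $k$, the inequality $K_V(b)>k$ forces $\Theta(b)>k/(2\pi)$ or $L\|b\|>k/(2\pi)$. By (11) and Markov's inequality, these events have measures at most $4\pi A/k$ and $2\pi A/k$. □

*Remark.* In finite dimensions, almost everywhere finiteness of $K_V$ follows from Alexandrov's theorem. That theorem does not carry over directly to Hilbert spaces [5]. Second derivatives of convex functions with respect to Gaussian and other measures are studied in [2]. The use of the ergodic theorem to control the dependence of maximal inequalities on dimension is familiar from [21].

To perturb the tilt, let $G_0$ be a centered Gaussian vector in $\mathcal X$, independent of $G$, whose covariance operator has kernel contained in $\ker E$. Any injective covariance will do. Call a set *negligible* if it is contained in a universally measurable set $\mathcal N\subseteq\mathcal X\times\mathcal Z$ such that
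$$\mathbb P\{(v_0+G_0,\ b_0+G)\in\mathcal N\}=0\quad\text{for all }(v_0,b_0).$$
Negligible sets are Haar null, and countable unions of them are negligible.

**THEOREM 3.2** (generic calmness). *Assume (A1) and (A2), and let the embedding $\mathcal H\subseteq\mathcal Z$ be Hilbert–Schmidt. For all $(v,b)$ outside a negligible set, $\Sigma$ is $\mathcal H$-calm at $(v,b)$ for every $(\bar x,\bar\lambda)\in\Sigma(v,b)$.*

*Proof.* Fix $m\in\mathbb N$. Let $\Gamma$ consist of all $(x,\lambda,v,b)$ with $(x,\lambda)\in\Sigma(v,b)$ and with all four norms at most $m$. We may suppose $\Gamma\ne\emptyset$. It suffices to prove (5) locally among elements of $\Gamma$, for base data outside a negligible set, and then take the union of these sets over $m$.

*Step 1: $\Gamma$ is encoded by one convex function.* For two elements of $\Gamma$, let $\Delta$ denote the second value minus the first, and write $\phi:=F(x,g(x)+b)$. By (A2) and the bounds in (A1), there is a constant $c$ such that
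$$\Delta\phi\ge\langle v,\Delta x\rangle+\langle\lambda,\Delta b\rangle+\nu\|\Delta x\|^2-c\|E\Delta x\|^2-2\|\Delta b\|^2,\tag{12}$$
where $v$ and $\lambda$ belong to the first element.

List orthonormal eigenvectors of the covariance of $G_0$ for its positive eigenvalues. Let $P_N$ be the orthogonal projection onto the first $N$ of them (onto all of them, if there are fewer). If $w_N\in\ker P_N$ is a bounded sequence, all its weak cluster points lie in $\ker E$. Compactness of $E$ therefore gives $\|E(I-P_N)\|\to0$. Choose $P=P_N$ and $M>0$ with
$$c\|Ew\|^2\le\tfrac\nu2\|w\|^2+\tfrac M2\|Pw\|^2\quad\text{for all }w.$$
Set $\tilde\phi:=\phi-\frac\nu2\|x\|^2+\frac M2\|Px\|^2+2\|b\|^2$. Then (12) implies
$$\Delta\tilde\phi\ge\langle v-\nu x+MPx,\Delta x\rangle+\langle\lambda+4b,\Delta b\rangle.\tag{13}$$
Define
$$U(x',b'):=\sup_{(x,\lambda,v,b)\in\Gamma}\big\{\tilde\phi+\langle v-\nu x+MPx,x'-x\rangle+\langle\lambda+4b,b'-b\rangle\big\}.$$
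By (13), $U(x,b)=\tilde\phi$ for each element of $\Gamma$. The slopes in the supremum are bounded, so $U$ is finite, convex and globally Lipschitz. Moreover,
$$(v-\nu x+MPx,\ \lambda+4b)\in\partial U(x,b)\quad\text{on }\Gamma.\tag{14}$$

Next put
$$V(t,b):=\min_x\big\{U(x,b)+\tfrac\nu2\|t-x\|^2\big\},\qquad t\in\mathcal X,$$
and let $\xi(t,b)$ be the unique minimizer. The function $V$ is convex and Lipschitz, and
$$(w,\mu)\in\partial V(t,b)\iff w=\nu(t-\xi(t,b))\ \text{ and }\ (w,\mu)\in\partial U(\xi(t,b),b).\tag{15}$$
The proximal mapping $\xi(\cdot,b)$ is nonexpansive. If $(w,\mu)\in\partial V(t,b)$ and $(w',\mu')\in\partial V(t,b')$, monotonicity of $\partial U$ gives
$$\nu\|\xi(t,b')-\xi(t,b)\|^2\le\langle\mu'-\mu,b'-b\rangle.\tag{16}$$
In particular, $\xi$ is jointly continuous.

Define $\Phi_b(t):=\nu t-MP\xi(t,b)$. To an element of $\Gamma$ we associate the point $t:=(v+MPx)/\nu$. By (14) and (15),
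$$x=\xi(t,b),\qquad v=\Phi_b(t),\qquad(\nu(t-x),\lambda+4b)\in\partial V(t,b).\tag{17}$$

*Step 2: the exceptional set.* Let $\mathcal B$ be the Borel set of pairs $(t,b)$ such that
$$K_{V(t,\cdot)}(b)=\infty\qquad\text{or}\qquad\liminf_{\tau\to0,\ \tau\in\operatorname{ran}P}\frac{\|\Phi_b(t+\tau)-\Phi_b(t)\|}{\|\tau\|}=0.\tag{18}$$
Its continuous image $\mathcal N:=\{(\Phi_b(t),b):(t,b)\in\mathcal B\}$ is analytic, hence universally measurable. We claim that $\mathcal N$ is negligible.

Fix $b_0\in\mathcal Z$ and $t_0\in\ker P$. For each $t$, Theorem 3.1 shows that the first condition in (18) almost surely fails at $b=b_0+G$. By Fubini's theorem, for almost every such $b$ it fails at Lebesgue-almost every $t\in t_0+\operatorname{ran}P$.

The mapping $\Phi_b$ is Lipschitz, and $(I-P)\Phi_b(t)=\nu(I-P)t$. So $t_0+\operatorname{ran}P$ is exactly the preimage of $\nu t_0+\operatorname{ran}P$, an affine space of the same finite dimension. The second condition in (18) can hold only where the restricted mapping is nondifferentiable or has singular derivative. By Rademacher's theorem and the area formula [12], these points have a null image. The null set on which the first condition holds also has a null image.

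Thus, for almost every $b=b_0+G$, the section $\{v:(v,b)\in\mathcal N\}$ meets $\nu t_0+\operatorname{ran}P$ in a Lebesgue null set. The vector $PG_0$ has a density on $\operatorname{ran}P$ and is independent of $((I-P)G_0,G)$. Fubini's theorem proves the claim.

*Step 3: calmness.* Let $(\bar x,\bar\lambda,v,b)\in\Gamma$ with $(v,b)\notin\mathcal N$. Let $\bar t$ and $(\bar w,\bar\mu)\in\partial V(\bar t,b)$ be given by (17). Then $(\bar t,b)\notin\mathcal B$, so $K:=K_{V(\bar t,\cdot)}(b)$ is finite. There is also $\kappa>0$ with
$$\|\Phi_b(\bar t+\tau)-v\|\ge\kappa\|\tau\|\quad\text{for all small }\tau\in\mathcal X.\tag{19}$$
For $\tau\in\operatorname{ran}P$, this is the failure of the second condition in (18). It extends to all $\tau$, with smaller $\kappa$, because $\Phi_b$ is Lipschitz and $\nu\|(I-P)\tau\|\le\|\Phi_b(\bar t+\tau)-v\|$.

Consider the nonnegative convex function
$$R(\tau,h):=V(\bar t+\tau,b+h)-V(\bar t,b)-\langle\bar w,\tau\rangle-\langle\bar\mu,h\rangle.$$
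The definition of $V$ gives $R(\tau,0)\le\frac\nu2\|\tau\|^2$. Also $R(0,h)\le R(0,h)+R(0,-h)\le K\|h\|_{\mathcal H}^2$. By convexity,
$$R(\tau,h)\le\tfrac12R(2\tau,0)+\tfrac12R(0,2h)\le\nu\|\tau\|^2+2K\|h\|_{\mathcal H}^2.$$
If $(w,\mu)\in\partial V(\bar t+\tau,b+h)$, then $\langle\mu-\bar\mu,h'\rangle\le R(\tau,h+h')$ for every $h'\in\mathcal H$. Take the supremum over $\|h'\|_{\mathcal H}=\|\tau\|+\|h\|_{\mathcal H}$, or let $h'\to0$ if this number is zero. We find
$$\|\mu-\bar\mu\|_*\le K'\big(\|\tau\|+\|h\|_{\mathcal H}\big),\qquad K':=\nu+8K.\tag{20}$$

Now let $(x,\lambda,v+q,b+h)\in\Gamma$, with $h\in\mathcal H$ and with $q$ and $x-\bar x$ small. Its associated point is $\bar t+\tau$, where $\tau=(q+MP(x-\bar x))/\nu$ is small. Put $x^\circ:=\xi(\bar t+\tau,b)$. Applying (16), and (20) at both $(\tau,h)$ and $(\tau,0)$, gives
$$\nu\|x-x^\circ\|^2\le2K'\big(\|\tau\|+\|h\|_{\mathcal H}\big)\|h\|_{\mathcal H}.\tag{21}$$
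Since $\Phi_b(\bar t+\tau)-v=q+MP(x-x^\circ)$, estimates (19) and (21) and Young's inequality yield
$$\kappa\|\tau\|\le\|q\|+\frac\kappa2\big(\|\tau\|+\|h\|_{\mathcal H}\big)+\frac{M^2K'}{\nu\kappa}\|h\|_{\mathcal H}.$$
Hence $\|\tau\|=O(\|q\|+\|h\|_{\mathcal H})$. Finally, $\|x-\bar x\|\le\|x-x^\circ\|+\|\tau\|$, and $\lambda-\bar\lambda=\mu-\bar\mu-4h$ for the subgradient component $\mu$ given by (17). So (20) and (21) imply (5). □

*Remark.* The proximal parametrization is the device behind Mignot's differentiability theorem for monotone operators [16]. The reduction to finitely many tilt directions is in the spirit of Smale [19]. No such reduction is made for $b$, where Theorem 3.1 controls all directions at once.

Assumption (A3) removes the remaining hypotheses of Proposition 2.1.

**THEOREM 3.3** (generic quadratic convergence). *Assume (A1)–(A3), and let the embedding $\mathcal H\subseteq\mathcal Z$ be Hilbert–Schmidt. For all $(v,b)$ outside a negligible set, every local minimizer $\bar x$ of (3) has a unique multiplier and satisfies (6), and SQP converges locally quadratically at $\bar x$.*

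*Proof.* Consider the closed balls $B\subseteq\mathcal X$ with rational radii and centers in a countable dense set. Let $\vartheta_B(v,b)$ be the infimum of (3) over $B$. By weak compactness, $\vartheta_B$ is lower semicontinuous and never $-\infty$. By (A3), $\vartheta_B(v,b-tz^\circ)$ is nonincreasing in $t$.

Let $\mathcal N_B$ be the set on which $\vartheta_B$ is finite and
$$\liminf_{t\downarrow0}\frac{\vartheta_B(v,b-tz^\circ)-\vartheta_B(v,b)}t=-\infty.$$
By monotonicity, rational $t$ suffice here, so $\mathcal N_B$ is Borel. It is empty if $z^\circ=0$. Otherwise, Lebesgue's differentiation theorem for monotone functions shows that it meets each line parallel to $(0,z^\circ)$ in a null set. Taking $h_1$ parallel to $z^\circ$ in (9), we see that $\mathcal N_B$ is negligible.

Fix $(v,b)$ outside all the sets $\mathcal N_B$ and outside the exceptional set of Theorem 3.2. Let $\bar x$ be a local minimizer. It minimizes $\varphi$ on one of the balls $B$ containing it in its interior. For some $L$, the point $(\bar x,0)$ therefore locally minimizes
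$$F(x,g(x)+b-tz^\circ)+L|t|-\langle v,x\rangle$$
in the variables $(x,t)$. By (A3), the multiplier rule applies to this problem. It gives $\bar\lambda$ with $(\bar x,\bar\lambda)\in\Sigma(v,b)$. By Theorem 3.2, $\Sigma$ is $\mathcal H$-calm there, and so $\bar\lambda$ is unique.

It remains to prove (6). By (A3), the closed sets $D_n(\bar x)+[-n,n]z^\circ$ cover $\mathcal Z$, so one of them has an interior point. Its translate by $-nz^\circ$ lies in $D(\bar x)$. Thus $D(\bar x)$ is a convex set with nonempty interior that contains $0$.

If (6) failed, there would be $\lambda_0\ne0$ with $\langle\lambda_0,\cdot\rangle\le0$ on $D(\bar x)$. Then $(-g'(\bar x)^*\lambda_0,\lambda_0)$ would be normal to $\operatorname{dom}F$ at $(\bar x,g(\bar x)+b)$, and $\bar\lambda+\lambda_0$ would be a second multiplier. Hence (6) holds, and Proposition 2.1 applies. □

The condition on the embedding is exact.

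**THEOREM 3.4** (Hilbert–Schmidt characterization). *For a dense compact embedding $\mathcal H\subseteq\mathcal Z$, the following are equivalent:*

(a) *The embedding is Hilbert–Schmidt.*

(b) *For all $\mathcal X$, $F$ and $g$ satisfying (A1)–(A3), there is a Haar null set of data outside which every local minimizer of (3) has a multiplier satisfying conclusions (i) and (ii) of Proposition 2.1.*

*Proof.* Theorem 3.3 gives (a)⇒(b). Suppose that (a) fails. By the singular value decomposition we may take $\mathcal Z=\ell^2$ and $\|h\|_{\mathcal H}^2=\sum h_j^2/\tau_j^2$, where $\tau_j>0$, $\tau_j\to0$ and $\sum\tau_j^2=\infty$. Choose $\alpha_j=o(\tau_j)$ with $\sum\alpha_j^2=\infty$.

Put $\delta_j:=2^{-j}$, and let $V_j$ be the piecewise linear interpolant of $z^2/2$ on the grid $\delta_j\mathbb Z$. Then
$$\tfrac12z^2\le V_j(z)\le\tfrac12z^2+\tfrac18\delta_j^2,\qquad\partial V_j(k\delta_j)=\big[(k-\tfrac12)\delta_j,\ (k+\tfrac12)\delta_j\big].$$
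On $\mathcal X=\ell^2$ define
$$F(x,z):=\tfrac12\|x\|^2+\sum_jV_j(\alpha_jx_j+z_j),\qquad g(x):=\big(\tfrac12\tau_jx_j^2\big)_j.$$
Assumptions (A1)–(A3) hold with $Ex=(\sqrt{\tau_j}\,x_j)_j$, $\nu=1/2$ and $z^\circ=0$. By coercivity, (3) has a global minimizer for all data.

Fix any $(v,b^0)$, and set $b_j:=b_j^0+3\delta_jY_j$ with $Y_j$ independent and uniform on $[0,1]$. Put $a_j:=\alpha_j+\tau_jv_j$. Then $a_j=o(\tau_j)$ and $\sum a_j^2=\infty$. From now on we consider only large $j$ with $a_j\ne0$.

For $|\lambda_j|\le1$, the $j$th KKT conditions read
$$x_j=X_j(\lambda_j):=\frac{v_j-\alpha_j\lambda_j}{1+\tau_j\lambda_j},\qquad\lambda_j\in\partial V_j\big(b_j+w_j(\lambda_j)\big),\tag{22}$$
where $w_j:=\alpha_jX_j+\frac12\tau_jX_j^2$. On $[-1,1]$ we have $w_j\to0$ uniformly, and
$$-w_j'(\lambda)=\frac{a_j^2}{(1+\tau_j\lambda)^3}\in[a_j^2/4,\ 1].$$
By monotonicity of $\partial V_j$, (22) has at most one solution in $[-1,1]$.

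For integers $k$ with $|k\delta_j|\le1/2$, consider the intervals
$$I_{j,k}:=\{k\delta_j-w_j(\lambda) : |\lambda-k\delta_j|<\delta_j/2\}.$$
Their lengths lie between $a_j^2\delta_j/4$ and $\delta_j$, and consecutive intervals are separated by gaps of length $\delta_j$. Since $b_j^0\to0$, the range of $b_j$ contains one of them. Thus $b_j\in\bigcup_kI_{j,k}$ with probability at least $a_j^2/12$. By the second Borel–Cantelli lemma, this almost surely happens for infinitely many $j$.

Fix such a $b$, a global minimizer $\bar x$ and a multiplier $\bar\lambda$. Since $\bar\lambda_j\to0$, for infinitely many $j$ the argument of $V_j$ at $\bar x$ is a grid point $k\delta_j$, and $\bar\lambda_j\in\operatorname{int}\partial V_j(k\delta_j)$. For such a $j$, put
$$A_j:=\alpha_j+\tau_j\bar x_j=\frac{a_j}{1+\tau_j\bar\lambda_j}\ne0.$$

Take $\lambda=\bar\lambda$, and obtain $x$ from $\bar x$ by adding $t$ to its $j$th coordinate. Problem (4) separates into scalar problems, and the $j$th one is strongly convex. In it, the argument of $V_j$ is
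$$k\delta_j+(A_j+\tau_jt)(x_j'-\bar x_j)-\tfrac12\tau_jt^2.$$
For small $t$, its only stationary point is given by
$$x_j'-\bar x_j=\frac{\tau_jt^2}{2(A_j+\tau_jt)}.$$
Indeed, this choice keeps the argument at $k\delta_j$, and the multiplier determined by stationarity tends to $\bar\lambda_j$ as $t\to0$. Therefore (i) and (7) would require $C\ge\tau_j/(2|A_j|)$ for infinitely many $j$. This is impossible, because $A_j=o(\tau_j)$.

So for every $(v,b^0)$, the conclusion in (b) almost surely fails at $(v,b)$. Suppose that all these failures lay in a universally measurable set whose translates are null for some probability measure. Draw $(v,b^0)$ from that measure, independently of $(Y_j)$. By Fubini's theorem, $(v,b)$ would lie in the set with probability both one and zero. Hence (b) fails. □

### 3.1. The State-Constrained Control Problem Revisited

Let $\Omega\subseteq\mathbb R^n$ be a bounded domain with smooth boundary, and let $d\in C^\infty(\mathbb R)$ be nondecreasing. We allow either of the following state equations.

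- *Distributed control.* Here $n\le3$, $\omega\subseteq\Omega$ is measurable, $\mathcal U=L^2(\omega)$, $s=2$, and
$$-\Delta y+d(y)=\chi_\omega u+f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.$$
- *Neumann control.* Here $n=2$, $\mathcal U=L^2(\partial\Omega)$, $s=3/2$, and
$$-\Delta y+y+d(y)=f\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ on }\partial\Omega.$$

Let $\alpha>0$, let $U_{ad}\subseteq\mathcal U$ be nonempty, closed and convex, and let $\Psi\colon C(\overline\Omega)\to\mathbb R$ be convex and continuous. The problem is

$$\min\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{\mathcal U}^2\quad\text{subject to the state equation},\ \ u\in U_{ad},\ \ \Psi(y)\le\beta.\tag{23}$$

The choice $\Psi(y)=\max_{\overline\Omega}(y-\psi)$ gives (2). Two-sided bounds and bounds on compact subsets are covered in the same way.

Given $(y_k,p_k)$, the SQP subproblem replaces $d(y)$ by $d(y_k)+d'(y_k)(y-y_k)$ and adds $\frac12\int_\Omega p_k\,d''(y_k)(y-y_k)^2$ to the objective. It keeps the control and state constraints. The function $p_{k+1}\in L^2(\Omega)$ is the multiplier of the linearized equation, which is the adjoint state up to sign.

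**COROLLARY 3.1.** *For all $(y_d,f,\beta)$ outside a Haar null subset of $L^2(\Omega)\times L^2(\Omega)\times\mathbb R$, every local minimizer $(\bar y,\bar u)$ of (23) has a unique adjoint state $\bar p$ and a neighborhood in $H^s(\Omega)\times\mathcal U$ with the following property. If $(y_0,p_0)\in H^s\times L^2$ is close enough to $(\bar y,\bar p)$ in $H^s\times(H^s)^*$, each SQP subproblem has a stationary point in that neighborhood which is a local minimizer. For any choice of stationary points in the neighborhood, the iterates converge and satisfy*

$$\|y_{k+1}-\bar y\|_{H^s}+\|u_{k+1}-\bar u\|_{\mathcal U}+\|p_{k+1}-\bar p\|_{(H^s)^*}\le C\big(\|y_k-\bar y\|_{H^s}+\|p_k-\bar p\|_{(H^s)^*}\big)\,\|y_k-\bar y\|_{H^s}.$$

*Proof.* Let $A$ be the linear elliptic operator with its homogeneous boundary condition. The state equation reads $y=Bu-A^{-1}(d(y)-f)$. By elliptic regularity, the linear operators $A^{-1}\colon L^2\to H^s$ and $B\colon\mathcal U\to H^s$ are bounded. Set
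$$\mathcal X:=H^s\times\mathcal U,\qquad\mathcal Z:=L^2\times\mathbb R,\qquad\mathcal H:=H^s\times\mathbb R,$$
$$g(y,u):=(d(y),0),\qquad b:=(-f,-\beta),\qquad\langle v,(y,u)\rangle:=\int_\Omega y_d\,y.$$
Let $F((y,u),(z,\zeta))$ equal $\frac12\|y\|_{L^2}^2+\frac\alpha2\|u\|_{\mathcal U}^2$ when
$$y=Bu-A^{-1}z,\qquad u\in U_{ad},\qquad\Psi(y)+\zeta\le0,$$
and $+\infty$ otherwise. Up to constants, (3) is then (23), and (4) is the subproblem described above.

Since $s>n/2$, the space $H^s$ embeds compactly in $C(\overline\Omega)$. For an orthonormal basis $(h_j)$ of $H^s$, the sum $\sum_jh_j(\xi)^2$ is the squared norm of evaluation at $\xi$, so it is bounded on $\overline\Omega$. Integrating over $\Omega$ shows that $\mathcal H\subseteq\mathcal Z$ is Hilbert–Schmidt.

The space $H^s$ is a Banach algebra, and composition with a smooth function maps its bounded sets to bounded sets [18, Chapters 4 and 5]. Taylor's formula therefore makes $y\mapsto d(y)$ smooth on $H^s$. So (A1) holds with $E(y,u):=y\in C(\overline\Omega)$.

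For (A2), the gap in the subgradient inequality for $F$ is at least $\frac\alpha2\|\hat u-u\|_{\mathcal U}^2$. On $\operatorname{dom}F$ we also have
$$\|\hat y-y\|_{H^s}\le c\big(\|\hat u-u\|_{\mathcal U}+\|\hat z-z\|_{L^2}\big).$$
Together these give (A2) for small $\nu$.

For (A3), take $z^\circ=(0,1)$ and fix $u'\in U_{ad}$. With $y'=Bu'-A^{-1}z$,
$$z-d'(y)y'=(A+d'(y))A^{-1}z-d'(y)Bu'.$$
This ranges over all of $L^2$ as $z$ does, because $d'(y)$ is bounded and nonnegative. The scalar component is supplied by $\mathbb Rz^\circ$.

Finally, perturb $y_d$ by any centered Gaussian vector in $L^2$ with injective covariance, independent of $G$. The induced perturbation of $v$ has covariance with kernel $\{0\}\times\mathcal U=\ker E$, so Theorem 3.3 applies. The subproblem depends neither on $u_k$ nor on the scalar component of $\lambda_k$. We may therefore give these their exact values in (7), which yields the stated estimate. □

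*Remarks.* The parameter $\beta$ is varied only to obtain (A3). For fixed $\beta$, take $\mathcal Z=L^2$ and use Theorem 3.2 and Proposition 2.1 directly. For almost every $(y_d,f)$, the conclusion then holds at every local minimizer that satisfies the usual linearized Slater condition, since that condition implies (6).

No condition is placed on the active sets of the control and state constraints, and the perturbation of $y_d$ may be arbitrarily smooth. On the other hand, the corollary does not decide the rate for a prescribed set of data. Its constants depend on the data, and we make no claim that they are uniform under discretization.
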